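# A Short Convergence Proof for Gradient Alignment-based Learning Rates via Two Comparators

Claude

*Autonomous unpublished manuscript*

## Abstract

When an online learner chooses the learning rate of a stochastic optimizer, a convergence proof has to turn the learner's regret into a bound on gradient norms. Jiang, Kavis and Mokhtari proved such a theorem for normalized SGD with momentum, as the main guarantee of their GALA framework. We give a simpler proof, which takes about a page and invokes no outside lemma. The idea is to read the regret at two comparators. The rate zero bounds the *movement* of the iterates, and a positive rate bounds their cumulative *gradient alignment*. After that, the learner plays no further role. The proof needs no one-step descent inequality, no unrolling of the momentum and no case analysis. It keeps the original algorithm, surrogate loss and local Lipschitz estimates, and it lowers all four constants in the bound.

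## 1 Introduction

Normalized SGD with momentum attains the optimal $T^{-1/4}$ rate on smooth nonconvex problems when its learning rate is a well-chosen constant [CM20]. Jiang, Kavis and Mokhtari [JKM25] replace this constant by the output of an online learner. The learner receives quadratic losses built from gradient alignment and local curvature. Their main result [JKM25, Theorem 4.1] bounds the average gradient norm by the learner's regret and the Lipschitz estimates observed along the path.

Their proof follows the constant-rate analysis while carrying two learning rates through it: the actual rate $\eta_t$ and a comparator $\eta$. Most of its length has three sources.

1. **Coupling:** The comparator is inserted into a one-step descent inequality. Products $\eta\eta_t$ then arise from both the curvature and the momentum error, and each must be split and matched to the surrogate loss.
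2. **Unrolling:** The momentum error is expanded over the whole history, which leads to geometric series and a double sum.
3. **Case analysis:** There are four case distinctions, and the comparator is finally chosen as a function of the very sum being bounded.

**Our contributions:** We prove the full theorem without any of these.

1. We show that the regret alone bounds the movement and the alignment *separately* (Lemma 3.1). The movement bound comes from the comparator $\eta=0$. The lemma involves neither gradient norms nor momentum, and no product $\eta\eta_t$ is ever formed.
2. We bound the gradient norms by alignment, movement and noise, for an arbitrary learning rate rule. This inequality involves no regret, comparator or function value. Substituting Lemma 3.1 into it gives the result (Theorem 4.1).

### 1.1 Related work

**Online learning-guided methods.** The algorithm, the loss and the theorem are those of [JKM25], whose proof is the only earlier one we know. Surrogate losses for nonconvex step size selection go back to Zhuang, Cutkosky and Orabona [ZCO19]. Like [JKM25], we express a function difference through a gradient at a random intermediate point, a device from [ZLJSJ20, CMO23].

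**Movement and the zero comparator.** Zhang and Cutkosky [ZC24] add a quadratic term to the online loss to control movement, in a setting where the learner selects the whole update vector. Treating the regret at the origin as a budget is familiar from parameter-free online learning [MO14]. Our contribution is to use it to separate the learner from the momentum analysis in the theorem of [JKM25].

**Normalized SGD with momentum.** The decomposition of the momentum error into noise and drift appears in [CM20] and, for unnormalized momentum, in [LGY20]. Our inequality (9) is the one behind [CM21, Lemma 1]. Summing a recursion instead of unrolling it is standard in potential-based analyses. A recent example with adaptive normalized steps is [DCMNR26]. We claim none of these tools as new, and we prove what we need from them.

## 2 Preliminaries

Let $F(\mathbf x)=\mathbb E_{\xi\sim\mathcal D}[f(\mathbf x;\xi)]$ be differentiable and bounded below on $\mathbb R^d$. Fix an initial point $\mathbf x_0$ and put $\Delta_F=F(\mathbf x_0)-\inf F$. We work in the setting of [JKM25].

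**Assumption 2.1.** The map $\nabla F$ is Lipschitz. (Only its continuity will be used.)

**Assumption 2.2.** For every $\mathbf x$, we have $\mathbb E[\nabla f(\mathbf x;\xi)]=\nabla F(\mathbf x)$ and $\mathbb E\|\nabla f(\mathbf x;\xi)-\nabla F(\mathbf x)\|^2\le\sigma^2$.

Throughout, $\sum_t$ runs over $t=0,\dots,T-1$.

### 2.1 Background: normalized SGD with momentum

Fix $\alpha\in(0,1]$ and $\eta^{\max}\in(0,\infty)$, and write $\kappa=(1-\alpha)/\alpha$. Round $t$ draws a fresh sample $\xi_t\sim\mathcal D$ and computes $\mathbf g_t=\nabla f(\mathbf x_t;\xi_t)$. Starting from $\mathbf m_0=\mathbf g_0$, the method sets

$$
\mathbf m_t=(1-\alpha)\mathbf m_{t-1}+\alpha\mathbf g_t,\qquad
\mathbf u_t=\frac{\mathbf m_t}{\|\mathbf m_t\|},\qquad
\mathbf x_{t+1}=\mathbf x_t-\eta_t\mathbf u_t. \tag{1}
$$

If $\mathbf m_t=0$, then $\mathbf u_t$ is any fixed vector of norm at most one. The rate $\eta_t\in[0,\eta^{\max}]$ may depend on everything observed so far, including $\mathbf g_t$.

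## 3 Online learning rate selection

We first recall the feedback that the learner receives in [JKM25]. After $\eta_t$ is chosen, draw $\xi_t'\sim\mathcal D$ and $\lambda_t\sim\mathrm{Uniform}[0,1]$, independently of each other and of the past. Let $\mathbb E_t$ denote expectation over these two draws, conditional on all earlier ones. Put $\mathbf w_t=\mathbf x_t+\lambda_t(\mathbf x_{t+1}-\mathbf x_t)$ and $\mathbf g_t'(\cdot)=\nabla f(\cdot;\xi_t')$. The local Lipschitz estimates are

$$
L_t=\frac{\|\mathbf g_t'(\mathbf w_t)-\mathbf g_t'(\mathbf x_t)\|}{\|\mathbf w_t-\mathbf x_t\|},\qquad
\tilde L_t=\frac{\|\mathbf g_t'(\mathbf x_{t+1})-\mathbf g_t'(\mathbf x_t)\|}{\|\mathbf x_{t+1}-\mathbf x_t\|},
$$

where $0/0$ may be given any nonnegative value. The surrogate loss is

$$
\ell_t^{\mathrm N}(\eta)=-a_t\eta+c_t\eta^2,\qquad
a_t=\langle\mathbf g_t'(\mathbf w_t),\mathbf u_t\rangle,\qquad
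c_t=\frac{L_t}{2}+\frac{4\kappa\tilde L_t}{3}. \tag{2}
$$

The regret and the average Lipschitz estimate are

$$
\mathrm{Reg}_T^{\mathrm N}=\max_{\eta\in[0,\eta^{\max}]}\sum_t\bigl(\ell_t^{\mathrm N}(\eta_t)-\ell_t^{\mathrm N}(\eta)\bigr),\qquad
L_T^{\mathrm{avg}}=\frac1T\max\Bigl\{\mathbb E\sum_tL_t,\ \mathbb E\sum_t\tilde L_t\Bigr\}.
$$

We assume $L_T^{\mathrm{avg}}<\infty$, since otherwise there is nothing to prove. The iterates stay within distance $T\eta^{\max}$ of $\mathbf x_0$, where $\nabla F$ is bounded. Hence all expectations below are finite.

We call $\sum_tc_t\eta_t$ the *movement*, as it is a path length weighted by curvature. We call $\sum_ta_t$ the *alignment*. The regret controls both (see Appendix A for the proof).

**Lemma 3.1.** *Let $M\ge\Delta_F+\mathbb E[\mathrm{Reg}_T^{\mathrm N}]$ and $C\ge\mathbb E\sum_tc_t$ be positive numbers. Under Assumptions 2.1 and 2.2,*

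$$
\mathbb E\sum_tc_t\eta_t\le\sqrt{CM}
\qquad\text{and}\qquad
\mathbb E\sum_ta_t\le2\sqrt{CM}+\frac{M}{\eta^{\max}}.
$$

The reason is that the learner's linear reward $\sum_t\eta_ta_t$ equals the decrease of $F$ in expectation, so its mean is at most $\Delta_F$. A learner that moved far would therefore lose to standing still. If the alignment were large, the learner would lose to a fixed positive rate.

*Remark 3.1.* The lemma holds for any nonnegative weights $c_t$. The coefficients $1/2$ and $4/3$ in (2) take no part in any cancellation in our proof.

## 4 Convergence analysis

It remains to relate movement and alignment to stationarity. For every learning rate rule, we will show that

$$
\sum_t\mathbb E\|\nabla F(\mathbf x_t)\|\ \le\
\underbrace{\mathbb E\sum_ta_t}_{\text{alignment}}
+2\,\underbrace{\mathbb E\sum_tc_t\eta_t}_{\text{movement}}
+\underbrace{2\sigma(\sqrt\alpha\,T+\kappa)}_{\text{noise}}. \tag{3}
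$$

Together with Lemma 3.1, this yields the theorem. Appendix B proves both (3) and the theorem.

**Theorem 4.1.** *Suppose Assumptions 2.1 and 2.2 hold, and run (1) with any $\alpha\in(0,1]$. Let $\bar L\ge L_T^{\mathrm{avg}}$ and $M\ge\Delta_F+\mathbb E[\mathrm{Reg}_T^{\mathrm N}]$ be positive numbers. Then*

$$
\frac1T\sum_t\mathbb E\|\nabla F(\mathbf x_t)\|\le
2\sigma\sqrt\alpha+\frac{2\kappa\sigma}{T}+(3+5\sqrt\kappa)\sqrt{\frac{\bar LM}{T}}+\frac{M}{\eta^{\max}T}. \tag{4}
$$

*In particular, if $\alpha=\min\bigl\{\frac{\sqrt{\bar LM}}{\sigma\sqrt T},1\bigr\}$, with $\alpha=1$ when $\sigma=0$, then*

$$
\frac1T\sum_t\mathbb E\|\nabla F(\mathbf x_t)\|\le
\frac{7\sigma^{1/2}(\bar LM)^{1/4}}{T^{1/4}}+\frac{2\sigma^2}{\sqrt{\bar LMT}}+\frac{3\sqrt{\bar LM}}{\sqrt T}+\frac{M}{\eta^{\max}T}. \tag{5}
$$

With $\bar L=L_T^{\mathrm{avg}}$ and $M=\Delta_F+\mathbb E[\mathrm{Reg}_T^{\mathrm N}]$, the bound (5) is Theorem 4.1 of [JKM25] with explicit constants.

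*Remark 4.1.* The regret is random. The statement in [JKM25] omits the expectation around it, while the proof there uses the expected regret in both $\alpha$ and the final bound, as we do. An almost sure regret bound also gives an admissible $M$. The regret estimate for one particular learner [JKM25, Lemma 4.2] is a separate result, on which the theorem does not depend.

*Remark 4.2.* The table compares the two proofs. Importing the sharper inequality of [CM21] into the original proof would improve its constants and remove one case distinction. The coupling of $\eta$ with $\eta_t$ would remain, and it is the zero comparator that removes it.

| | [JKM25, Appendix B] | This paper |
|---|---|---|
| Auxiliary lemmas | three | one |
| One-step descent inequality with a comparator | needed | not needed |
| Products $\eta\eta_t$ to be matched to the loss | two | none |
| Comparator | depends on the sum being bounded | $0$ and $\min\{\sqrt{M/C},\eta^{\max}\}$ |
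| Momentum error | unrolled, with a double sum | two one-step recursions |
| Case distinctions | four | none |
| Constants in (5) | $16+8\sqrt6,\ 16,\ 44,\ 12$ | $7,\ 2,\ 3,\ 1$ |

## 5 Conclusion

The convergence theorem for GALA follows from two independent facts. Low regret forces small movement and small alignment. For normalized momentum, these in turn force small gradients, up to noise.

One limitation is inherited from the original statement: the prescribed $\alpha$ is implicit, because the regret and the Lipschitz estimates depend on $\alpha$. The bound (4) holds for every $\alpha$, but we do not address how to select $\alpha$ online.

## References

[CM20] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020. arXiv:2002.03305.

[CM21] A. Cutkosky and H. Mehta. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*, 2021. arXiv:2106.14343.

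[CMO23] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023. arXiv:2302.03775.

[DCMNR26] Y. Demidovich, A. Chakraborty, G. Malinovsky, A. Nedić, and P. Richtárik. Distance-aware Muon: Adaptive step scaling for normalized optimization. arXiv:2605.18999, 2026.

[JKM25] R. Jiang, A. Kavis, and A. Mokhtari. Online learning-guided learning rate adaptation via gradient alignment. arXiv:2506.08419, 2025.

[LGY20] Y. Liu, Y. Gao, and W. Yin. An improved analysis of stochastic gradient descent with momentum. *NeurIPS*, 2020.

[MO14] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.

[ZC24] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024. arXiv:2405.09742.

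[ZCO19] Z. Zhuang, A. Cutkosky, and F. Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. *ICML*, 2019.

[ZLJSJ20] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

# Appendix

## A Proof of Lemma 3.1

By unbiasedness and the fundamental theorem of calculus,

$$
\mathbb E_t[\eta_ta_t]=\int_0^1\langle\nabla F(\mathbf x_t-\lambda\eta_t\mathbf u_t),\eta_t\mathbf u_t\rangle\,d\lambda=F(\mathbf x_t)-F(\mathbf x_{t+1}).
$$

Thus $\mathbb E\sum_t\eta_ta_t\le\Delta_F$. Adding this to $\mathbb E\sum_t(\ell_t^{\mathrm N}(\eta_t)-\ell_t^{\mathrm N}(\eta))\le\mathbb E[\mathrm{Reg}_T^{\mathrm N}]$ gives

$$
\mathbb E\sum_tc_t\eta_t^2+\eta\,\mathbb E\sum_ta_t\le M+\eta^2C
\qquad\text{for all }\eta\in[0,\eta^{\max}]. \tag{6}
$$

At $\eta=0$, this says $\mathbb E\sum_tc_t\eta_t^2\le M$. Cauchy–Schwarz then gives $\mathbb E\sum_tc_t\eta_t\le\sqrt{CM}$.

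At $\eta=\min\{\sqrt{M/C},\eta^{\max}\}$, drop the first term of (6), which is nonnegative, and divide by $\eta$:

$$
\mathbb E\sum_ta_t\le\frac M\eta+\eta C\le\frac{M}{\eta^{\max}}+2\sqrt{CM}.\qquad\blacksquare
$$

## B Proof of Theorem 4.1

Write $\nabla_t=\nabla F(\mathbf x_t)$.

**Step 1: the momentum error.** Split $\mathbf m_t-\nabla_t=\mathbf z_t+\mathbf b_t$, where the noise part is defined by

$$
\mathbf z_{-1}=0,\qquad \mathbf z_t=(1-\alpha)\mathbf z_{t-1}+\alpha(\mathbf g_t-\nabla_t).
$$

Since $\mathbf g_t-\nabla_t$ has mean zero given the past, $\mathbb E\|\mathbf z_t\|^2\le(1-\alpha)^2\,\mathbb E\|\mathbf z_{t-1}\|^2+\alpha^2\sigma^2$. By induction $\mathbb E\|\mathbf z_t\|^2\le\alpha\sigma^2$, so

$$
\mathbb E\|\mathbf z_t\|\le\sigma\sqrt\alpha. \tag{7}
$$

By (1), the remainder satisfies

$$
\mathbf b_0=(1-\alpha)(\mathbf g_0-\nabla_0),\qquad
\mathbf b_{t+1}=(1-\alpha)(\mathbf b_t+\nabla_t-\nabla_{t+1}).
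$$

Moreover, $\|\nabla_{t+1}-\nabla_t\|=\|\mathbb E_t[\mathbf g_t'(\mathbf x_{t+1})-\mathbf g_t'(\mathbf x_t)]\|\le\mathbb E_t[\tilde L_t\eta_t]$. Hence $B=\sum_t\mathbb E\|\mathbf b_t\|$ obeys $B\le(1-\alpha)\bigl(\sigma+B+\mathbb E\sum_t\tilde L_t\eta_t\bigr)$, that is,

$$
B\le\kappa\sigma+\kappa\,\mathbb E\sum_t\tilde L_t\eta_t. \tag{8}
$$

**Step 2: proof of (3).** The function $\mathbf v\mapsto\|\mathbf v\|-\langle\mathbf v,\mathbf u_t\rangle$ is $2$-Lipschitz and vanishes at $\mathbf m_t$. Therefore

$$
\|\nabla_t\|\le\langle\nabla_t,\mathbf u_t\rangle+2\|\mathbf m_t-\nabla_t\|. \tag{9}
$$

Since $\|\mathbf w_t-\mathbf x_t\|\le\eta_t$, we also have $\langle\nabla_t,\mathbf u_t\rangle=\mathbb E_t\langle\mathbf g_t'(\mathbf x_t),\mathbf u_t\rangle\le\mathbb E_t[a_t+L_t\eta_t]$. Sum (9) over $t$, take expectations, and use (7) and (8):

$$
\sum_t\mathbb E\|\nabla_t\|\le\mathbb E\sum_ta_t+\mathbb E\sum_t(L_t+2\kappa\tilde L_t)\eta_t+2\sigma(\sqrt\alpha\,T+\kappa).
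$$

This implies (3), because $L_t+2\kappa\tilde L_t\le2c_t$.

**Step 3: substitution.** Apply Lemma 3.1 with $C=(\frac12+\frac{4\kappa}3)\bar LT$. Then (3) gives

$$
\sum_t\mathbb E\|\nabla_t\|\le4\sqrt{CM}+\frac M{\eta^{\max}}+2\sigma(\sqrt\alpha\,T+\kappa).
$$

As $4\sqrt{\frac12+\frac{4\kappa}3}\le3+5\sqrt\kappa$, dividing by $T$ proves (4).

Finally, let $\varepsilon=\sqrt{\bar LM/T}$. For $\alpha=\min\{\varepsilon/\sigma,1\}$ we have $\sigma\sqrt\alpha\le\sqrt{\sigma\varepsilon}$ and $\kappa=\max\{\sigma/\varepsilon,1\}-1\le\sigma/\varepsilon$. The right side of (4) is then at most

$$
7\sqrt{\sigma\varepsilon}+\frac{2\sigma^2}{\varepsilon T}+3\varepsilon+\frac M{\eta^{\max}T},
$$

which is (5). $\blacksquare$
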